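# The Price of Betting Against a Convex Null

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when a sequential test of a convex composite null is required to threshold a test supermartingale, as the Donsker–Varadhan (DV) tests of Shekhar (2025) do. Suppose that some level-$\alpha$ test stops after at most $k$ observations in expectation under every member of an arbitrary alternative class. We convert it into a DV $e$-process whose expected stopping time is $O(k+k^2S/\log(1/\alpha))$. Here $S$ is the smaller of the Shtarkov complexity of the null and the relative-entropy radius of the alternative, so $S\le\log m$ on an alphabet of size $m$. No compactness, function class or learnability condition is needed.

We prove a matching worst-case lower bound for every $S$ and every $k\ge 96\log(1/\alpha)$. For $k$-sample tests with power tending to one, we also find the exact constant: betting needs $(1+o(1))\,k^2S/(2\log(1/\alpha))$ observations in the worst case. When $S=\infty$, betting can fail entirely. We exhibit a convex null that admits first-order optimal tests, although no test supermartingale has worst-case power above its level.

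## 1 Introduction

Let $\mathcal P_0$ and $\mathcal P_1$ be disjoint classes of distributions on a measurable space $(\mathcal X,\mathcal B)$, and let $X_1,X_2,\ldots$ be i.i.d. with unknown law $P$. A level-$\alpha$ test of $H_0:P\in\mathcal P_0$ against $H_1:P\in\mathcal P_1$ is a stopping time $\tau\ge1$ with $\sup_{Q\in\mathcal P_0}\mathbb P_Q(\tau<\infty)\le\alpha$. For a convex null, Shekhar (2025) takes $\tau$ to be the first time that a process of the form
$$W_n=\exp\Big(\sum_{i=1}^nF_i(X_i)\Big),\qquad \psi_0(F_i):=\sup_{Q\in\mathcal P_0}\log\mathbb E_Q[e^{F_i}]\le0, \tag{1}$$
reaches $1/\alpha$. Each *witness* $F_i$ is chosen before $X_i$ is seen. We call any such process a *DV $e$-process*.

That paper chooses the witnesses by empirical risk minimization. It proves optimality as $\alpha\downarrow0$ under compactness, moment and learnability assumptions, and leaves open which conditions are really needed.

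Behind this lies a more basic question. A general test may examine many observations jointly, whereas (1) must bet on one observation at a time. If a convex null can be rejected quickly by *some* method, how quickly can it be rejected by betting? We answer this question sharply in the worst case.

Sections 1.1 and 1.2 give definitions and context. Section 2 explains the argument on finite alphabets. Section 3 contains the general theorems, and Section 4 concludes. The proofs are in the appendix.

### 1.1 Preliminaries

We assume that $\mathcal B$ is countably generated, and write $A=\log(1/\alpha)$. Tests may be randomized. The filtration is $\mathcal M_n=\sigma(V_0,\ldots,V_n,X_1,\ldots,X_n)$, where the $V_i$ are i.i.d. uniform seeds independent of the data. For a possibly random function $f$, we write $Pf=\int f\,dP$.

A *test supermartingale* is a nonnegative adapted process with $W_0=1$ that is a supermartingale under every $Q\in\mathcal P_0$. Every DV $e$-process is one. Its *betting tests* are $\tau_\alpha=\inf\{n:W_n\ge1/\alpha\}$.

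**Fact 1 (Lower bound; see Agrawal, Ram and Ramdas, 2025).** Every level-$\alpha$ test satisfies $\mathbb E_P[\tau]\ge A/\gamma^*(P,\mathcal P_0)$, where $\gamma^*(P,\mathcal P_0)=\inf_{Q\in\mathcal P_0}d_{\rm KL}(P\|Q)$.

A collection of tests is *first-order optimal* if it attains this bound up to a factor $1+o(1)$ as $\alpha\downarrow0$, for each $P\in\mathcal P_1$. This criterion ignores the time spent learning a witness, so we use a finer one.

**Definition 1 (Worst-case stopping times).** Let $T_{\rm all}(\alpha)$ be the infimum of $\sup_{P\in\mathcal P_1}\mathbb E_P[\tau]$ over all level-$\alpha$ tests. Let $T_{\rm bet}(\alpha)$ be the same infimum over betting tests with threshold $1/\alpha$.

An *$e$-variable* is a measurable $e:\mathcal X\to[0,\infty]$ with $\sup_{Q\in\mathcal P_0}Qe\le1$. The *effective null* $\mathcal P_{\rm eff}$ consists of the measures $\nu$ with $\nu h\le\sup_{Q\in\mathcal P_0}Qh$ for all measurable $h\ge0$. Its members have mass at most one.

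### 1.2 Related Work and Overview of Results

The first-order theory of unrestricted tests is now well developed. Ram and Ramdas (2026a) treat weakly compact nulls. Ram and Ramdas (2026b) identify the optimal growth rate $d_\star$ for an arbitrary null. Agrawal, Ram and Ramdas (2025), Ramdas (2026), and Degenne and Serré (2026) show that $d_\star$ governs expected stopping times, and the last two papers describe when one procedure attains it at every alternative. These general constructions bet on blocks of observations or use $e$-processes that need not be supermartingales. Ramdas (2026, Remark 3.4) raises the question of whether a supermartingale in the original filtration suffices.

For a simple null, betting loses nothing (Ramdas et al., 2020; Clerico et al., 2026). For a nonconvex null, supermartingales can be powerless (Ramdas et al., 2022; Gangrade et al., 2023). For convex nulls and arbitrary alternatives, we know of no earlier general comparison of $T_{\rm bet}$ with $T_{\rm all}$.

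The nearest analogue is the work of Blanc and Valiant (2024). They make a $k$-sample algorithm robust to adaptive rather than oblivious corruptions using $O(k^4\log^2m)$ samples, with lower bounds that do not match. Their adversary model is different from ours.

Several of our ingredients are known:

- Conditional expectations turn a fixed-sample test into a martingale (Ramdas et al., 2020; Koning and van Meer, 2025).
- Our projection step uses the reverse information projection and the numeraire (Li, 1999; Larsson, Ramdas and Ruf, 2025).
- Alternating multiplicative updates with projections comes from boosting and constructive minimax theorems (Freund and Schapire, 1999; Vadhan and Zheng, 2013).
- Our lower bounds combine the fork-convexity argument of Ramdas et al. (2022) with the inner-product bound for independent sources (Chor and Goldreich, 1988).
- The factor $\frac12k^2\log m$ in the finite de Finetti theorem of Berta, Gavalakis and Kontoyiannis (2024) suggested the sharp constant.

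**Overview of results.** Theorem 3.1 converts any test of a convex null into a DV $e$-process. The conversion keeps the test's evidence per observation up to an arbitrarily small loss, after an explicit learning period. Theorem 3.2 shows that the length of this period is optimal, including its leading constant. Theorem 2.1 is the finite-alphabet form of these results. Corollary 1 gives first-order optimality without the learnability assumptions of Shekhar (2025). Theorem 3.3 shows that convexity alone is not enough.

## 2 Finite Alphabet Case

Let $|\mathcal X|=m$. For the following outline, take $\mathcal P_0$ compact and convex, with a member of full support.

**Construction of the test.** Suppose that a $k$-sample test has size $\alpha$ and high power. Against any *fixed* $Q\in\mathcal P_0$, its conditional rejection probabilities form a martingale that gains about $A$ nats in $k$ steps. A randomly chosen step gives a function $g$ with $Qe^g=1$, for which $Pg$ is on average about $\rho=A/k$. This $g$ may be invalid for other null laws.

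We repair this by moving $Q$. Start from the uniform law $R_0$, and alternate between
$$Q_t=\arg\min_{Q\in\mathcal P_0}d_{\rm KL}(R_t\|Q)\qquad\text{and}\qquad R_{t+1}=Q_te^{g_{t+1}},$$
where $g_{t+1}$ is obtained by running the test against $Q_t$ on fresh data. Each ratio $e_t=R_t/Q_t$ is an $e$-variable for the whole null. The product of these ratios telescopes:
$$\prod_{s=0}^te_s=\frac{R_0}{Q_t}\,e^{g_1+\cdots+g_t}\ \ge\ \frac1m\,e^{g_1+\cdots+g_t}.$$
By Hölder's inequality, $(g_1+\cdots+g_t-\log m)/(t+1)$ is therefore a valid witness. Its mean under $P$ turns positive after about $(\log m)/\rho$ rounds. A round uses about $k/2$ observations on average, which leads to the total $k^2\log m/(2A)$.

**Theorem 2.1.** *There are universal constants $c,C>0$ such that the following holds for $\alpha\le1/16$, $k\ge96A$ and $m\ge2$. Every problem with a convex null, $|\mathcal X|\le m$ and $T_{\rm all}(\alpha)\le k$ satisfies*
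$$T_{\rm bet}(\alpha)\le C\,\frac{k^2\log m}{\log(1/\alpha)}.$$
*If $m\ge\max\{k^3,2^{96}\}$, then some such problem has $T_{\rm bet}(\alpha)\ge c\,k^2\log m/\log(1/\alpha)$.*

The proof is in Appendix C. In the hard problem, observations fall into about $k^2/A$ buckets, each governed by a hidden symmetric matrix. A general test gains evidence as soon as two observations share a bucket. A bettor gains nothing until typical buckets contain of order $\log m$ observations.

## 3 Extension to General Alphabets

The alphabet size can be replaced by a complexity bound on either hypothesis.

**Assumption 1.** The null $\mathcal P_0$ is convex, and for some probability measure $\mu$ and some $S\in[0,\infty)$, at least one of the following holds.

- **(A1): Null envelope.** $Q\le e^S\mu$ for every $Q\in\mathcal P_0$.
- **(A2): Alternative radius.** $d_{\rm KL}(P\|\mu)\le S$ for every $P\in\mathcal P_1$.

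**Remark 1.** The smallest $S$ in (A1) is the logarithm of the one-observation Shtarkov sum of the null (Shtarkov, 1987). Under (A1), the alternatives are unrestricted and may be singular. The Hölder null of Shekhar (2025), whose densities are bounded by $C_0$, has $S\le\log C_0$ for every dimension and smoothness. Under (A2), the null may be any convex set, including an undominated or noncompact one.

**Theorem 3.1.** *Let Assumption 1 hold. Suppose that a measurable $\varphi:\mathcal X^k\to[0,1]$ satisfies*
$$\sup_{Q\in\mathcal P_0}Q^k\varphi\le\alpha_0\le\tfrac1{16},\qquad \inf_{P\in\mathcal P_1}P^k\varphi\ge1-\beta\ge\tfrac12,$$
*and put $a=(1-\beta)\log(1/\alpha_0)-\log2$. For all $\eta,\delta\in(0,1)$, there is a DV $e$-process whose tests satisfy*
$$\mathbb E_P[\tau_\alpha]\le(1+\eta)\left[\frac{k\log(1/\alpha)}{\delta a}+\frac{k(k+1)S}{2(1-\delta)a}\right]+C(\eta,\delta)\,k \tag{2}$$
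*for every $\alpha\in(0,1)$ and $P\in\mathcal P_1$. The constant $C(\eta,\delta)$ depends only on $\eta$ and $\delta$.*

The proof is in Appendix B. Taking $\delta$ near one preserves the evidence rate $a/k$ of the original test. Taking $\delta$ near zero minimizes the learning period. The next theorem, proved in Appendix C, shows that this period cannot be shortened.

**Theorem 3.2.** *There are universal constants $c,C>0$ such that the following hold for $\alpha\le1/16$.*

*(i) Under Assumption 1, if $T_{\rm all}(\alpha)\le k$, then*
$$T_{\rm bet}(\alpha)\le C\Big(k+\frac{k^2S}{\log(1/\alpha)}\Big).$$

*(ii) For every $S\ge0$ and $k\ge96A$, there is a finite-alphabet problem satisfying Assumption 1, with $T_{\rm all}(\alpha)\le k$ and*
$$T_{\rm bet}(\alpha)\ge c\Big(k+\frac{k^2S}{\log(1/\alpha)}\Big).$$

*(iii) Let $\alpha\to0$, $k/A\to\infty$ and $S\to\infty$ along a sequence. Consider problems that satisfy Assumption 1 and have $k$-sample tests of size at most $\alpha$ whose worst-case power tends to one. Then*
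$$T_{\rm bet}(\alpha)\le(1+o(1))\,\frac{k^2S}{2\log(1/\alpha)},$$
*and equality holds for some such sequence of problems.*

For a fixed alternative, the learning period is negligible as $\alpha\downarrow0$. This gives the following consequence.

**Corollary 1.** *Let $\mathcal P_0$ be convex. Suppose that (A1) holds for some $S$, or that $d_{\rm KL}(P\|\mu)<\infty$ for all $P\in\mathcal P_1$ and one $\mu$. For any collection of level-$\alpha$ tests $\tau'_\alpha$, there is a single test supermartingale whose tests satisfy*
$$\limsup_{\alpha\downarrow0}\frac{\mathbb E_P[\tau_\alpha]}{\log(1/\alpha)}\le\limsup_{\alpha\downarrow0}\frac{\mathbb E_P[\tau'_\alpha]}{\log(1/\alpha)}\qquad\text{for all }P\in\mathcal P_1.$$
*In particular, betting is first-order optimal whenever any method is.*

*Proof.* For integers $i,k\ge1$ and $j\ge4$, run $i$ consecutive independent copies of $\tau'_{2^{-j}}$, and reject if all have stopped within $k$ observations in total. This test has size at most $2^{-ij}$. Apply Theorem 3.1 to it for all rational $\beta,\eta,\delta$ and integers $S$, each time on the subclass of $\mathcal P_1$ where the hypotheses hold. Mix these countably many processes with positive weights summing to one. The weight of a component adds only a constant to $\log(1/\alpha)$ in (2).

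Fix $P$ and $j$ with $T=\mathbb E_P[\tau'_{2^{-j}}]<\infty$, and take $k=\lceil(1+\eta)iT\rceil$. By the law of large numbers, the power tends to one as $i\to\infty$. Letting $i\to\infty$, then $\beta,\eta\downarrow0$ and $\delta\uparrow1$, bounds the left side by $T/(j\log2)$. Finally let $j\to\infty$. ∎

**Remark 2 (Dependent nulls).** A DV $e$-process stays valid if only the conditional law of each $X_n$ given the past lies in $\mathcal P_0$. Our lower bounds apply to every test that is valid for this larger null. Theorem 3.2 therefore also gives the worst-case cost of dropping independence under a convex null.

**Remark 3 (Reduction to simple nulls).** The proof allows a different test $\varphi_\nu$ for each $\nu\in\mathcal P_{\rm eff}$, provided that it has the stated power and $\nu^k\varphi_\nu\le\alpha_0$. For a compact convex null on a finite alphabet, hyperplane separation shows that each such $\nu$ lies below some $Q\in\mathcal P_0$. So (2) holds as soon as each *individual* null law can be tested against $\mathcal P_1$ with $k$ observations.

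### 3.1 A Nonparametric Counterexample

The complexity bound in Assumption 1 cannot be dropped, even if one asks only for power one.

**Theorem 3.3.** *There are a compact metric space $\mathcal X$, a convex null $\mathcal P_0$, a class $\mathcal P_1$ and a prior $\pi$ on $\mathcal P_1$ with the following properties.*

*(i) Every $P\in\mathcal P_1$ has $\gamma^*(P,\mathcal P_0)=\log2$, and has a one-observation $e$-variable $e$ with $P\log e=\log2$.*

*(ii) There are first-order optimal tests whose stopping times under $\mathcal P_1$ are deterministic and do not depend on $P$.*

*(iii) Every test supermartingale satisfies $\int\mathbb P_P(\tau_\alpha<\infty)\,d\pi(P)\le\alpha$ for all $\alpha$. For $\pi$-almost every $P$, it converges $\mathbb P_P$-almost surely to a finite limit.*

The proof is in Appendix D. Each alternative has an ideal witness, but no predictable rule can learn it. In particular, the question in Ramdas (2026, Remark 3.4) has a negative answer even for convex nulls.

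### 3.2 Practical Aspects

Each round of the construction needs conditional rejection probabilities under one product law, and one reverse information projection. On a finite alphabet the projection is a convex program. The conditional probabilities can be expensive to compute when $\alpha_0$ is very small. Our guarantees concern sample size, and we make no general claim about running time.

## 4 Conclusion

Against a convex null, betting preserves the first-order performance of any test whenever one of the two hypotheses has finite complexity. Its finite-sample cost is a learning period whose worst-case length is asymptotically $k^2S/(2\log(1/\alpha))$.

The lower bounds are worst-case statements, and a particular null may be much cheaper. Finding a parameter that determines the cost for each individual null remains open. So does an efficient implementation from simulators, which would connect the construction to the generative approach proposed by Shekhar (2025).

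## Appendix A: Additional Background

**Fact 2 (DV inequality).** For probability measures $P,\mu$ and measurable $h$ bounded below, $Ph\le d_{\rm KL}(P\|\mu)+\log\mu e^h$.

**Fact 3 (Numeraire; Larsson, Ramdas and Ruf, 2025).** For every nonempty $\mathcal P_0$ and every probability measure $R$, there is an $e$-variable $e$, positive $R$-almost surely, such that the measure $(1/e)\,dR$ belongs to $\mathcal P_{\rm eff}$.

We also use the inequalities of Ville, Hoeffding and Maclaurin, and the negative association of multinomial counts (Joag-Dev and Proschan, 1983).

## Appendix B: Proof of Theorem 3.1 (From Tests to Bets)

Throughout, $C$ denotes constants depending only on $\eta$ and $\delta$. Choose $\varepsilon\in(0,1/2]$ so that $\kappa=1-\varepsilon$ satisfies $(1+\varepsilon)^3\kappa^{-4}\le1+\eta$.

If $k<\varepsilon^{-2}$, set $L=k$. Otherwise set $L=\lceil1/\varepsilon\rceil$. With $\ell=\lceil k/L\rceil$ and $\bar k=L\ell$, both cases give
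$$L\le\varepsilon^{-2},\qquad k\le\bar k\le(1+\varepsilon)k,\qquad \bar k+\ell\le(1+\varepsilon)^2(k+1). \tag{3}$$
Regard $\varphi$ as a function of $\bar k$ observations that ignores the extra ones. Put
$$\rho=a/\bar k,\qquad\sigma=\rho/2,\qquad B=2\log(1+1/\alpha_0),\qquad h(y)=\log(\varepsilon+\kappa e^y).$$
The hypotheses give $a\ge\frac14\log(1/\alpha_0)\ge\log2$ and $1\le B\le10a$.

**Step 1: Initialization.** Apply Fact 3 to $\mu$ to obtain $e_0$, and set $q_0=1/e_0$. Here and below, a quotient is set to zero where its denominator is $0$ or $\infty$.

If $q_0=0$ $\mu$-a.e., then $e_0=\infty$ $\mu$-a.e. This excludes (A1), so every $P\in\mathcal P_1$ satisfies $P\ll\mu$. The fixed witness $\min\{B,\log((1+e_0)/2)\}$ then gives $\tau_\alpha\le A/B+1$, which implies (2). Assume from now on that $\mu q_0>0$.

**Step 2: One round.** At the start of round $t\ge1$, we have a density $q=q_{t-1}$ with $q\,d\mu\in\mathcal P_{\rm eff}$ and mass $|q|=\mu q\in(0,1]$. For $0\le j\le\bar k$, define
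$$D_j(y_1,\ldots,y_j)=\int\frac{1+\varphi(y_1,\ldots,y_{\bar k})/\alpha_0}{2}\prod_{i>j}\frac{q(y_i)\,d\mu(y_i)}{|q|}.$$
These functions take values in $[\frac12,\frac12e^{B/2}]$. Lemma 1 in Appendix E gives $D_0\le|q|^{-\bar k}$. Hence $s=(\log D_0)_+/\bar k$ satisfies $e^s|q|\le1$ and $\bar ks\le B/2$.

Let $J_1,J_2,\ldots$ be independent and uniform on $\{1,\ldots,L\}$, generated from the seed $V_0$. Round $t$ uses the next $J_t\ell$ observations, which we call $Y_1,\ldots,Y_{J_t\ell}$. Let $I_t=\{(J_t-1)\ell+1,\ldots,J_t\ell\}$, and set
$$\xi_j(x)=s+\log\frac{D_j(Y_1,\ldots,Y_{j-1},x)}{D_{j-1}(Y_1,\ldots,Y_{j-1})},\qquad g_t=\frac1\ell\sum_{j\in I_t}h(\xi_j),\qquad Z_t=\sum_{j\in I_t}\xi_j(Y_j).$$
The quantities $|\xi_j|$, $|g_t|$ and $|Z_t|$ are all at most $B$, the last because its sum telescopes. Since $\mu(qe^{\xi_j})=e^s|q|\le1$, convexity of the exponential gives
$$\mu(qe^{g_t})\le1. \tag{4}$$

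Concavity of the logarithm gives $\log D_{\bar k}\ge\varphi\log(1/\alpha_0)-\log2$. Averaging over $J_t$ and telescoping, we obtain for every $P\in\mathcal P_1$
$$\mathbb E_P[Z_t\mid\text{earlier rounds}]=\frac{P^{\bar k}\log D_{\bar k}-\log D_0+\bar ks}{L}\ge\frac aL. \tag{5}$$

**Step 3: Rounding and projection.** The rounding serves only to make the construction measurable. Enumerate a countable $L^1(\mu)$-dense subset of the measurable functions $\mathcal X\to[-B,B]$. Let $\tilde g_t$ be its first member with
$$\mu\big((1+q)\,|\tilde g_t-g_t|\big)\le\zeta_t.$$
Such a member exists by dominated convergence, and its index is measurable by Fubini's theorem.

Choose the deterministic tolerances $\zeta_t>0$ so that $e^{B+S}\sum_t\zeta_t\le\sigma$. Under (A2), require also that $\sum_tP|\tilde g_t-g_t|\le\sigma$ for all $P\in\mathcal P_1$. This is possible because Fact 2 gives $P|\tilde g_t-g_t|\le S/M+e^{2BM}\zeta_t$ for every $M>0$.

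Put $z_t=\mu(qe^{\tilde g_t})$. By (4), $z_t\le1+e^B\zeta_t$, so all partial sums of $\log z_t$ are at most $\sigma$. Apply Fact 3 to the probability measure with density $qe^{\tilde g_t}/z_t$ to obtain $e_t$, and set
$$q_t=\frac{q_{t-1}e^{\tilde g_t}}{z_te_t}.$$
Then $q_t\,d\mu\in\mathcal P_{\rm eff}$. The functions $e_t$ and $q_t$ depend on the history only through $(\tilde g_1,\ldots,\tilde g_t)$, which takes countably many values. They are therefore jointly measurable in the history and $x$.

The set $\{e_t=\infty\}$ is null for every $Q\in\mathcal P_0$, and hence for $q_{t-1}\,d\mu$. By induction, $0<e_t<\infty$ and $q_t>0$ hold $\mu$-a.e. on $\{q_0>0\}$. In particular, the next round is well defined.

Write $G_t=\sum_{i\le t}g_i$ and $\tilde G_t=\sum_{i\le t}\tilde g_i$. Let $\bar e_t=(1+e_0+\cdots+e_t)/(t+2)$, which is an $e$-variable. Telescoping gives $e^{\tilde G_t}=q_t\,e_0\cdots e_t\,z_1\cdots z_t$ a.e. on $\{q_0>0\}$. The inequality of arithmetic and geometric means then yields
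$$\exp\Big(\frac{\tilde G_t-\sigma}{t+2}\Big)\le q_t^{1/(t+2)}\,\bar e_t\qquad\mu\text{-a.e. on }\{q_0>0\}. \tag{6}$$
On $\{q_0=0\}$, we have $\bar e_t=\infty$ $\mu$-a.e.

**Step 4: The witnesses.** Let $B'=B+2\log(1/\varepsilon)$. We construct bounded functions $f_t\le B'$ such that
$$\psi_0(f_t)\le0,\qquad Pf_t\ge\frac{PG_t-S/\kappa-\rho}{t+2}\quad\text{for all }P\in\mathcal P_1. \tag{7}$$

*Under (A1),* take $f_t=(G_t-S-2\sigma)/(t+2)$. Only the first claim in (7) needs proof. Membership in $\mathcal P_{\rm eff}$ implies $q_t\le e^S$ $\mu$-a.e. Every $Q\in\mathcal P_0$ satisfies $Q\ll\mu$ and $Q(q_0=0)=0$. Thus (6) and the choice of tolerances give
$$Qe^{G_t/(t+2)}\le Qe^{\tilde G_t/(t+2)}+\frac{\sigma}{t+2}\le e^{(S+\sigma)/(t+2)}+\frac{\sigma}{t+2}\le e^{(S+2\sigma)/(t+2)}.$$

*Under (A2),* take $f_t=\min\{\log\bar e_t,B'\}$, so that $\psi_0(f_t)\le0$. Let $q'_t=(\varepsilon+\kappa q_t)^{1/\kappa}$, which is at least $\max\{q_t,\varepsilon^2\}$. By (6), we have $\mu$-a.e.
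$$f_t\ge\frac{\tilde G_t-\sigma-\log q'_t}{t+2},$$
since the right side is at most $B'$. Now $P\ll\mu$ and $P\tilde G_t\ge PG_t-\sigma$, and Fact 2 gives $P\log q_t'\le S/\kappa$. This proves (7).

**Step 5: The accumulated gain.** Fix $P\in\mathcal P_1$, and define the nonnegative variables
$$U_1=\sup_{t\ge0}\Big(\kappa\sum_{i\le t}Z_i-\ell\,PG_t\Big),\qquad U_2=\sup_{t\ge0}\Big(\frac{\kappa at}{L}-\sum_{i\le t}Z_i\Big).$$

Let $\lambda_1=\varepsilon/(6B)$. Lemma 2 gives $Pe^{\lambda_1\kappa\xi_j}\le e^{\lambda_1Ph(\xi_j)}$. Each $\xi_j$ is determined before $Y_j$ is seen. So the running product of the factors $\exp\{\lambda_1(\kappa\xi_j(Y_j)-Ph(\xi_j))\}$, taken over $j\in I_t$ in successive rounds, is a supermartingale under $\mathbb P_P$. Ville's inequality gives $\mathbb P_P(U_1>u)\le e^{-\lambda_1u}$.

Let $\lambda_2=2\varepsilon a/(LB^2)$. Hoeffding's lemma and (5) give
$$\mathbb E_P[e^{-\lambda_2Z_t}\mid\text{earlier rounds}]\le e^{-\lambda_2a/L+\lambda_2^2B^2/2}=e^{-\lambda_2\kappa a/L}.$$
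Hence $\mathbb P_P(U_2>u)\le e^{-\lambda_2u}$, again by Ville's inequality.

Set $U=(U_1+U_2)/\ell$. Since $B\le10a$ and $L\le\varepsilon^{-2}$, we conclude that
$$PG_t\ge\kappa^2\rho t-U\quad\text{for all }t,\qquad\mathbb E_P[U^2]\le C\rho^2. \tag{8}$$

**Step 6: Expected stopping time.** Let
$$t_0=\Big\lceil\frac{S/\kappa+3\rho}{(1-\delta)\kappa^3\rho}\Big\rceil.$$
In (1), take $F_i=0$ during the first $t_0$ rounds, and $F_i=f_t$ during round $t+1$ for $t\ge t_0$. For such $t$, (7) and (8) imply
$$Pf_t\ge\delta\kappa^3\rho-(U-\varepsilon\kappa^2\rho t)_+.$$

Let $N_0$ be the total length of the first $t_0$ rounds. Each round has length at most $\bar k$, so for every $n$,
$$\sum_{i\le n}PF_i\ge\delta\kappa^3\rho\,(n-N_0)-\Delta,\qquad\text{where }\Delta=\frac{\bar kU^2}{2\varepsilon\kappa^2\rho}.$$
By (8), $\mathbb E_P[\Delta]\le Ca$.

The process $\log W_n-\sum_{i\le n}PF_i$ is a martingale under $\mathbb P_P$, and $\log W_{\tau_\alpha\wedge n}\le A+B'$. Optional stopping at $\tau_\alpha\wedge n$ and monotone convergence give
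$$\mathbb E_P[\tau_\alpha]\le\mathbb E[N_0]+\frac{A+B'+Ca}{\delta\kappa^3\rho}.$$
Finally, $\mathbb E[N_0]=t_0(\bar k+\ell)/2$ and $B'\le Ca$. Substituting (3) proves (2). ∎

## Appendix C: Proofs of Theorems 3.2 and 2.1 (Sharpness)

**Upper bounds.** If $T_{\rm all}(\alpha)\le k$, some level-$\alpha$ test has worst-case mean at most $2k$. By Markov's inequality, it has power at least $1/2$ at time $\lceil4k\rceil$. Apply Theorem 3.1 with $\alpha_0=\alpha$ and $\beta=\eta=\delta=1/2$, so that $a\ge A/4$. This gives Theorem 3.2(i). Taking $S=\log m$ gives the upper bound of Theorem 2.1.

In part (iii), we have $a=(1-o(1))A$ and $k=o(k^2S/A)$. The upper bound follows from (2), since $\eta$ and $\delta$ are arbitrary.

**The basic example.** For $x=(u,v)$ and $x'=(u',v')$ in $\mathbb F_2^d\times\mathbb F_2^d$, let $[x,x']=\langle u,v'\rangle+\langle u',v\rangle$. Call $x$ and $x'$ *orthogonal* if $[x,x']=0$. For a law $Q$ on this space, put $\chi(Q)=2^d\sum_xQ(x)^2$.

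The matrix with entries $(-1)^{[x,x']}$ has orthogonal rows of Euclidean norm $2^d$. Hence independent draws from $Q$ and $Q'$ are orthogonal with probability at most
$$\tfrac12\big(1+\sqrt{\chi(Q)\chi(Q')}\big). \tag{9}$$

For a symmetric $d\times d$ matrix $\Lambda$ over $\mathbb F_2$, let $P_\Lambda$ be the law of $(u,\Lambda u)$ with $u$ uniform. Any two draws from $P_\Lambda$ are orthogonal. If $\Lambda$ is uniformly random, Lemma 3 shows that the predictive law $\hat Q$ after $j$ draws satisfies
$$\max_x\hat Q(x)\le2^{-d},\qquad\chi(\hat Q)\le\min\{1,2^{j+1-d}\}. \tag{10}$$

**The hard problems.** Fix an integer $K$, a number $\theta\in(0,1]$ and a threshold $w\in[2^{-d},1)$. An observation is a blank symbol with probability $1-\theta$; we omit this symbol when $\theta=1$. Otherwise it is a pair $(b,x)$, where the bucket $b$ is uniform on $\{1,\ldots,K\}$ and $x$ has law $Q_b$.

- The null requires $\max_{b,x}Q_b(x)\le2^{-d}$ and $K^{-1}\sum_b\chi(Q_b)\le w$.
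- The alternatives have $Q_b=P_{\Lambda_b}$, for arbitrary symmetric matrices $\Lambda_1,\ldots,\Lambda_K$.

The null is compact and convex, and has a member of full support. It satisfies (A1) for every $S\ge\log(1-\theta+\theta2^d)$.

**A fast test.** Fix $r\le K$. Wait until $r$ buckets have received at least two observations. Reject at that time if the first two observations in each of these buckets are orthogonal, and otherwise never reject. Under every alternative, the test rejects.

Under the null, these buckets form a uniformly random $r$-subset. Given the bucket labels, the points $x$ are independent with laws $Q_b$. By (9) and Maclaurin's inequality, the size is at most $((1+w)/2)^r$.

Suppose $K\ge36r$, and let $p=\lceil\sqrt{Kr}\rceil$, so that $p+r\le K/2$. Visiting $p+r$ distinct buckets takes at most $2(p+r)$ nonblank observations in expectation. From then until the test ends, at least $p$ buckets contain exactly one observation. So at most $rK/p$ further nonblank observations are needed in expectation. By Wald's identity,
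$$\mathbb E_P[\tau]\le4\sqrt{Kr}/\theta\qquad\text{for all }P\in\mathcal P_1. \tag{11}$$

**Betting is slow.** Draw the $\Lambda_b$ independently and uniformly, and let $\mathbb P_\pi$ be the resulting law of the data. Let $N_b(n)$ count the observations in bucket $b$ by time $n$, and put
$$\bar\chi_n=\frac1K\sum_b\min\{1,2^{N_b(n)+1-d}\}.$$
This sequence is nondecreasing. The matrices remain independent given the data. So by (10), on $\{\bar\chi_n\le w\}$ every predictive law up to time $n$ belongs to $\mathcal P_0$.

Define a second law by using the predictive law whenever it is defined and belongs to $\mathcal P_0$, and a fixed null law otherwise. By Lemma 4, a betting test rejects with probability at most $\alpha$ under this law. Every length-$n$ sequence with $\bar\chi_n\le w$ is at least as likely under this law as under $\mathbb P_\pi$. Thus $\mathbb P_\pi(\tau_\alpha\le n)\le\alpha+\mathbb P_\pi(\bar\chi_n>w)$, and
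$$T_{\rm bet}(\alpha)\ge n\big(1-\alpha-\mathbb E_\pi[\bar\chi_n]/w\big). \tag{12}$$
For $y\in(0,1]$ and $z\ge0$, we have $\min\{1,z\}\le z^y$. Since $N_b(n)$ is binomial,
$$\mathbb E_\pi[\bar\chi_n]\le2^{y(1-d)}\exp\big((2^y-1)n\theta/K\big). \tag{13}$$

**Proof of Theorem 3.2(ii).** Suppose first that $kS\le96\cdot2^{16}A$. Take $\mathcal P_0=\{\delta_0\}$ and $\mathcal P_1=\{{\rm Bernoulli}(1/k)\}$, for which (A1) holds with $S=0$. Stopping at the first $1$ has mean $k$. Every level-$\alpha$ test has power at most $\alpha+n/k$ at time $n$. Taking $n=\lfloor k/4\rfloor$ gives $T_{\rm bet}(\alpha)\ge k/8$, which suffices in this range.

Otherwise, choose
$$(d,\theta)=\begin{cases}(\lfloor S/\log2\rfloor,\ 1)&\text{if }S\ge16\log2,\\ (16,\ 2^{-16}S)&\text{otherwise.}\end{cases}$$
Then (A1) holds, $d\ge16$, $\theta d\ge2^{-12}S$ and $k\theta\ge96A$. Take
$$w=\tfrac12,\qquad r=\lceil A/\log(4/3)\rceil\le4A,\qquad K=\lfloor(k\theta)^2/(16r)\rfloor\ge36r.$$
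By (11), $T_{\rm all}(\alpha)\le k$. With $n=\lfloor Kd/(2\theta)\rfloor$ and $y=1$, (13) gives $\mathbb E_\pi[\bar\chi_n]\le2^{1-d}e^{d/2}\le1/8$. Therefore (12) yields
$$T_{\rm bet}(\alpha)\ge\frac{Kd}{8\theta}\ge\frac{k^2\theta d}{1024A}\ge2^{-22}\,\frac{k^2S}{A}.$$
Since $k\le k^2S/A$ in this range, part (ii) follows.

**Lower bound in Theorem 2.1.** Use the last construction with $S=\frac16\log m\ge16\log2$. Here $\theta=1$, so the construction needs only $k\ge96A$. Its alphabet has size $K4^d\le k^2m^{1/3}\le m$.

**Equality in Theorem 3.2(iii).** Fix $\varepsilon\in(0,1)$, and choose
$$\theta=1,\quad w=\varepsilon,\quad d=\Big\lfloor\frac S{\log2}\Big\rfloor,\quad r=\Big\lceil\frac{A}{\log(2/(1+\varepsilon))}\Big\rceil,\quad K=\Big\lfloor\frac{(1-\varepsilon)k^2}{2r}\Big\rfloor.$$
Then $r,d\to\infty$ and $k/K\to0$. The number of buckets holding at least two of the first $k$ observations has mean at least
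$$\binom k2\frac{1-k/K}{K}\ge(1-o(1))\frac r{1-\varepsilon}.$$
By negative association, its variance is at most its mean. Chebyshev's inequality shows that the fast test, truncated at time $k$, has power tending to one. Its size is at most $\alpha$.

Take $n=\lfloor(1-\varepsilon)Kd\rfloor$, and fix $y>0$ so small that $(2^y-1)(1-\varepsilon)<y\log2$. The bound (13) then tends to zero, so (12) gives
$$T_{\rm bet}(\alpha)\ge(1-o(1))\,(1-\varepsilon)^2\,\frac{\log(2/(1+\varepsilon))}{\log2}\cdot\frac{k^2S}{2A}.$$
Letting $\varepsilon\downarrow0$ sufficiently slowly along the sequence completes the proof. ∎

## Appendix D: Proof of Theorem 3.3 (The Counterexample)

Let $\mathcal X=\prod_{d\ge1}(\mathbb F_2^d\times\mathbb F_2^d)$. The alternatives are the products $\bigotimes_dP_{\Lambda_d}$. Under $\pi$, the symmetric matrices $\Lambda_d$ are independent and uniform. Let $\mathcal N$ be the set of products $\bigotimes_dQ_d$ with $\chi(Q_d)\to0$, and define
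$$\mathcal P_0=\big\{\tfrac12Q+\tfrac12R:\ Q\in{\rm conv}(\mathcal N),\ R\text{ any law on }\mathcal X\big\}.$$
This class is convex and contains $\mathcal N$.

*(i)* Let $\Gamma$ be the support of $P\in\mathcal P_1$. Its $d$-th projection has $2^d$ points. For $Q\in\mathcal N$, the Cauchy–Schwarz inequality gives $Q(\Gamma)\le\sqrt{\chi(Q_d)}\to0$. So every null law gives $\Gamma$ mass at most $1/2$. Hence $2\cdot\mathbf 1_\Gamma$ is an $e$-variable, and $\gamma^*\ge\log2$. Choosing $R=P$ gives the reverse inequality.

*(ii)* Reject at time $n$ if all pairs of observations are orthogonal in every coordinate, and otherwise never reject. Under $\mathcal P_1$, rejection is certain. By (9), two independent draws from a member of ${\rm conv}(\mathcal N)$ are orthogonal in every coordinate with probability zero. Under the null, rejection thus requires that at most one observation comes from the component $Q$. This has probability $(n+1)2^{-n}$. The least $n$ for which this is at most $\alpha$ equals $(1+o(1))A/\log2$.

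*(iii)* Under $\mathbb P_\pi$, the sequences in different coordinates are independent. The predictive law after $n$ observations is therefore the product of the coordinate predictive laws, where we use the uniform law after an impossible coordinate history. By (10), its $d$-th factor has $\chi\le2^{n+1-d}$. So the predictive law lies in $\mathcal N\subset\mathcal P_0$ after every history.

The hypothesis of Lemma 4 holds because $R$ is arbitrary. Every test supermartingale is thus a supermartingale under $\mathbb P_\pi$. Ville's inequality, the supermartingale convergence theorem and Fubini's theorem give both claims. ∎

## Appendix E: Auxiliary Lemmas

**Lemma 1.** *Let $\mathcal P_0$ be convex and $\nu\in\mathcal P_{\rm eff}$. Then $\nu^k\varphi\le\sup_{Q\in\mathcal P_0}Q^k\varphi$ for every measurable $\varphi:\mathcal X^k\to[0,1]$.*

*Proof.* We may take $\varphi$ symmetric. For $t\in[0,1]$, let $v(t)=\sup_{Q\in\mathcal P_0}(t\nu+(1-t)Q)^k\varphi$.

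Fix $0<y\le t$ and $Q\in\mathcal P_0$. Put $R=t\nu+(1-t)Q$ and $p(x)=R^{k-1}\varphi(x,\cdot)\ge0$. Choose $Q'\in\mathcal P_0$ with $Q'p\ge\nu p-y$. By convexity, $R'=R+y(Q'-\nu)$ is one of the measures in the supremum defining $v(t-y)$. Expanding the product gives
$$(R')^k\varphi\ge R^k\varphi+ky(Q'p-\nu p)-3^ky^2\ge R^k\varphi-(k+3^k)y^2.$$
Hence $v(t)\le v(t-y)+(k+3^k)y^2$. Taking $N$ steps of size $y=1/N$ and letting $N\to\infty$ gives $v(1)\le v(0)$. ∎

**Lemma 2.** *Let $B\ge1$, $\varepsilon\in(0,1)$, $\kappa=1-\varepsilon$, $\lambda=\varepsilon/(6B)$ and $h(y)=\log(\varepsilon+\kappa e^y)$. Then $e^{\lambda\kappa y}\le1+\lambda h(y)$ for $|y|\le B$.*

*Proof.* The function $h(y)-\kappa y$ is convex, and vanishes at $0$ together with its derivative. Its second derivative is at least $\varepsilon\kappa e^{-|y|}$. So it is at least $\varepsilon\kappa y^2/6$ on $[-1,1]$, and by convexity at least $\varepsilon\kappa|y|/6$ outside this interval. Thus $h(y)\ge\kappa y+\lambda\kappa y^2$ for $|y|\le B$. Now apply $e^z\le1+z+z^2$, valid for $|z|\le1$, with $z=\lambda\kappa y$. ∎

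**Lemma 3.** *If $\Lambda$ is a uniformly random symmetric matrix, the predictive law $\hat Q$ after $j$ draws from $P_\Lambda$ satisfies (10).*

*Proof.* Let $E$ be the span of the observed first components, and let $i=\dim E\le j$. Given the data, $\Lambda=\Lambda_0+\Lambda'$, where $\Lambda_0$ is fixed and $\Lambda'$ is uniform among symmetric matrices that vanish on $E$. For $u\in E$, the vector $\Lambda u$ is determined.

For $u\notin E$, the linear map $\Lambda'\mapsto\Lambda'u$ takes values in $E^\perp$, and we claim that it is onto. Choose $y\in E^\perp$ with $\langle y,u\rangle=1$. For $v\in E^\perp$, the matrix
$$vy^\top+yv^\top+\langle v,u\rangle\,yy^\top$$
is symmetric, vanishes on $E$, and maps $u$ to $v$. So $\Lambda u$ is uniform on a set of $2^{d-i}$ points.

The next first component is uniform, so $\max_x\hat Q(x)\le2^{-d}$ and hence $\chi(\hat Q)\le1$. Moreover,
$$\sum_x\hat Q(x)^2\le2^i\cdot2^{-2d}+2^d\cdot2^{-2d}\cdot2^{i-d}=2^{i+1-2d}.\qquad∎$$

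**Lemma 4.** *Let $\mathcal P_0$ be convex and let singletons be measurable. Suppose that for each finite set of points, some null law gives positive mass to all of them. Consider a law for the data, independent of the seeds, whose conditional law $Q_H$ after every history $H$ belongs to $\mathcal P_0$. Then every test supermartingale is a supermartingale under this law.*

*Proof.* Fix a history $H$ of length $n$. Write $W_n(H)$ for the value of the process after $H$, and $\bar W_{n+1}(H,x)$ for the next value averaged over $V_{n+1}$. Both also depend on $V_0,\ldots,V_n$.

Choose $R\in\mathcal P_0$ giving positive mass to each point of $H$. Under i.i.d. sampling from $(1-1/N)Q_H+R/N\in\mathcal P_0$, the history $H$ has positive probability. So for almost all seeds,
$$(1-1/N)\int\bar W_{n+1}(H,x)\,dQ_H(x)\le W_n(H).$$
Let $N\to\infty$. Since the seeds are independent of the data, Fubini's theorem shows that the resulting inequality holds almost surely under the given law. ∎
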